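# The sample cost of selecting among conformal predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $K$ conformal predictors, each built by an arbitrary learning algorithm from $n$ data points, how many further points are needed to match the expected size of the best one without losing coverage? For exchangeable data, a fixed miscoverage level $\alpha\le1/2$, polynomially many labels and $\log K\le n$, we show that the answer is
$$(n\log K)^{2/3}+\sqrt n\,\log K$$
up to factors logarithmic in $n$. The upper bound is attained by a randomized method that uses the predictors as black boxes and applies to any label space of finite measure. It has finite-sample coverage at the original level. Its expected size is at most $1+\varepsilon$ times that of the best predictor, plus an additive tolerance whose cost is logarithmic. No stability, smoothness or agreement between models is assumed. The lower bound applies to every method, so even a choice between two predictors costs about $n^{2/3}$ points. If the guarantees are required only for i.i.d. data, we show that extra points remain necessary, and that the threshold for $o(n)$ extra points is still $\log K\approx\sqrt n$.

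## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns any learning algorithm into a prediction set with finite-sample coverage. The size of the set depends on the algorithm and its tuning parameters, so one would like to try several and keep the best. Making this choice on the same data can destroy coverage.

Yang and Kuchibhotla (2025) and Liang et al. (2024) study this problem for *pretrained* models. Liang et al. show that selection and calibration can share one hold-out set. Their sets have asymptotically optimal width when nearly optimal models make nearly the same predictions. Two restrictions remain. Pretraining is itself a data split, which excludes tuning a full conformal method. The width guarantee also gives little when good models disagree.

We remove both restrictions. Our candidates are arbitrary valid predictors for samples of size $n$, and each may refit an unstable algorithm on all $n$ points. Given $n+t$ points, we seek a prediction set such that

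- coverage holds at the same level $1-\alpha$ as for the candidates, and
- the expected size is nearly that of the best candidate.

The number $t$ measures the cost of selection.

**Main contributions.** Fix $\alpha\le 1/2$ and suppose that the number of labels is polynomial in $n$.

1. We construct a method that meets both goals when $t$ is of order $(n\log K)^{2/3}+\sqrt n\log K$, up to a logarithmic factor (Theorem 3.1). If $\log K=o(\sqrt n/\log n)$, then selection costs a factor $1+o(1)$ in sample size and in set size, with an additive $o(1)$ in the latter.
2. This order is optimal up to logarithmic factors for all $2\le K\le e^n$, when the goals are required for every exchangeable distribution (Theorem 4.1).
3. With $t=0$, matching the best candidate can force coverage down to the Bonferroni level $1-K\alpha$, even for i.i.d. data. The threshold $\log K\approx\sqrt n$ also persists for i.i.d. data (Theorem 4.2).

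The main new ingredient is a property shared by all valid predictors: after bagging and a slight inflation, they must *overcover*, by an amount of order $\sqrt t/n$ when $t\le n$. We reduce the selection bias to order $(\log K)/t$ and pay for it from this surplus. Equating the two gives the exponent $2/3$.

**Organization.** Section 2 formulates the problem. Section 3 presents the method and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses related work. Proofs are in the appendices.

## 2 Problem formulation

### 2.1 Background: valid predictors

Data points are pairs $Z=(X,Y)\in\mathcal X\times\mathcal Y$. The size $|C|$ of a set $C\subseteq\mathcal Y$ is its measure under a fixed measure $\mu$ with $M=\mu(\mathcal Y)<\infty$. Examples are cardinality in classification with $M$ labels and length for a bounded response. Throughout, $N=n+1$.

A *predictor* maps $n$ data points, a test feature and an independent random seed measurably to a subset of $\mathcal Y$. It is *valid* if
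$$\mathbb P\{Y_{n+1}\in C(Z_1,\dots,Z_n;X_{n+1})\}\ge1-\alpha$$
for every exchangeable distribution. Split and full conformal predictors are valid.

Write $f(D;(x,y))$ for the probability that $y\in C(D;x)$, over the seed and a uniformly random ordering of $D$. Applying validity to a random ordering of fixed points $z_1,\dots,z_N$ gives
$$\sum_{i=1}^N\big(1-f(z_{-i};z_i)\big)\le\alpha N, \tag{1}$$
where $z_{-i}$ omits the $i$th point. This is the only property of the candidates that we use.

Conversely, a deterministic symmetric predictor satisfying (1) is valid. It is the full conformal predictor for the score $\mathbf 1\{y_i\notin C(z_{-i};x_i)\}$; see Angelopoulos et al. (2024).

### 2.2 The selection criterion

Let $\{C_\lambda:\lambda\in\Lambda\}$ be $K\ge2$ valid predictors, with inclusion probabilities $f_\lambda$ and expected sizes
$$b_\lambda=\mathbb E\,|C_\lambda(Z_1,\dots,Z_n;X_{n+1})|.$$
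We observe $Z_1,\dots,Z_{n+t}$ and the feature of a test point $Z_*=(X_*,Y_*)$.

> **Main aim.** For a factor $\rho>1$ and a tolerance $\tau>0$, construct $\widehat C$ so that, whenever $Z_1,\dots,Z_{n+t},Z_*$ are exchangeable,
> $$\mathbb P\{Y_*\in\widehat C\}\ge1-\alpha\qquad\text{and}\qquad \mathbb E|\widehat C|\le\rho\Big(\min_{\lambda\in\Lambda}b_\lambda+\tau\Big). \tag{2}$$

Both requirements refer to the same $\alpha$. This matters because, without regularity conditions, a small change in $\alpha$ can change $b_\lambda$ by a large factor.

### 2.3 Existing methods

**Selecting the smallest set.** This meets the size requirement, but guarantees coverage only $1-K\alpha$. Hegazy et al. (2025) soften the selection and pay with a multiplicative increase in $\alpha$.

**Selecting on independent data.** This preserves coverage, but running the candidates even once on independent data takes $n$ further points.

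**Selecting symmetrically.** The `ModSel-CP` method of Liang et al. (2024) includes the hypothesized test point in the selection. This idea preserves coverage for general candidates with $t=0$. Theorem 4.2(a) shows that it cannot then meet the size requirement.

## 3 Conformal prediction with selection among arbitrary predictors

### 3.1 The `BagSel-CP` method

Fix $\varepsilon\in(0,1]$ and $\tau\in(0,M]$, and set
$$\eta=\frac{\log K}{\log(1+\varepsilon)},\quad G=\log\Big(1+\frac M\tau\Big),\quad \Gamma=\frac{240\,G\log K}{\varepsilon^3\sqrt\alpha},\quad h=\Big\lceil\max\big\{(N\Gamma)^{2/3},\sqrt N\,\Gamma\big\}\Big\rceil .$$
The method needs $t\ge3h$ extra points. For disjoint index sets $S$ and $V$, define the bagged inclusion probability, its estimated size and a weight:
$$p_\lambda(S;z)=\binom{|S|}{n}^{-1}\sum_{D\subseteq S,\ |D|=n}f_\lambda(Z_D;z),$$
$$\ell_\lambda(S,V)=\tau+\frac1{|V|}\sum_{i\in V}\int p_\lambda(S;(X_i,y))\,d\mu(y),\qquad w_\lambda(S,V)=\frac{\ell_\lambda(S,V)^{-\eta}}{\sum_{\lambda'}\ell_{\lambda'}(S,V)^{-\eta}}.$$

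Draw $r$, $u$ and $U$ uniformly from $\{h,\dots,2h-1\}$, $\{1,\dots,h\}$ and $[0,1]$, independently of each other and of the data. Put
$$S=\{1,\dots,n+r\},\qquad V=\{n+2h+1,\dots,n+2h+u\},\qquad \hat w=w(S,V\cup\{*\}).$$
These weights use $X_*$ but not $Y_*$. The prediction set is an inflated vote,
$$\widehat C=\Big\{y\in\mathcal Y:\ (1+\varepsilon)^2\sum_{\lambda\in\Lambda}\hat w_\lambda\,p_\lambda(S;(X_*,y))>U\Big\}. \tag{3}$$
One factor $1+\varepsilon$ creates the surplus in coverage. The other absorbs small changes in the weights.

**Theorem 3.1 (Validity and size).** *Let $\alpha\le1/2$, $\alpha N\ge400$ and $t\ge3h$. For any $K\ge 2$ valid predictors and any exchangeable $Z_1,\dots,Z_{n+t},Z_*$, the set (3) satisfies*
$$\mathbb P\{Y_*\in\widehat C\}\ge1-\alpha,\qquad \mathbb E|\widehat C|\le(1+\varepsilon)^3\Big(\min_{\lambda\in\Lambda}b_\lambda+\tau\Big).$$

Suppose that $\alpha$ is fixed and $M/\tau$ is polynomial in $n$. If $\log K=o(\sqrt n/\log n)$, we can let $\varepsilon\to0$ while keeping $t=o(n)$. In particular, given any countable list of valid methods, we may use the first $n$ as candidates at sample size $n$. The resulting single valid method asymptotically matches every member of the list, up to $\tau$ and uniformly over distributions, using $n+o(n)$ points.

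#### 3.1.1 Implementation

The averages over subsets can be replaced by sampling. Use $4\Gamma$ in place of $\Gamma$ when defining $h$, and set
$$\zeta=\frac{\log(1+\varepsilon)}{4\eta},\qquad R=\Big\lceil 3\Big(1+\frac M\tau\Big)\zeta^{-2}\log\frac{2KMh}{\tau}\Big\rceil .$$
A *run* of $C_\lambda$ uses a uniformly random ordered $n$-subset of $S$ and a fresh seed. Make three changes.

- Replace $\ell_\lambda-\tau$ by the mean size in $R$ independent runs, each at a random feature from $V\cup\{*\}$.
- Replace $p_\lambda$ in (3) by the mean inclusion indicator in two further independent runs.
- Replace $(1+\varepsilon)^2$ in (3) by $(1+\varepsilon)^3$.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, the sampled method has coverage at least $1-\alpha$ and expected size at most $(1+\varepsilon)^5(\min_\lambda b_\lambda+2\tau)$.*

### 3.2 Pretrained models as a special case

For pretrained models, we can compete with candidates that are also given the extra points.

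**Corollary 3.3.** *In Theorem 3.1, let the data be i.i.d., let each $C_\lambda$ be the split conformal predictor for a fixed score, and let $\alpha N$ and $\alpha t$ be integers. Let $b_\lambda^+$ be its expected size when calibrated on all $n+t$ points. Then*
$$\mathbb E|\widehat C|\le(1+\varepsilon)^3\Big\{(2M/\tau)^{t/N}\min_{\lambda\in\Lambda}b_\lambda^++2\tau\Big\}.$$

For fixed rational $\alpha$, polynomial $M/\tau$ and $\log K=o(\sqrt n/\log^{5/2}n)$, the multiplicative factor can be made to tend to one. On a label space of finite measure, this gives asymptotically optimal expected width, up to $2\tau$, without the agreement condition of Liang et al. (2024).

## 4 Optimality of the number of extra points

### 4.1 Exchangeable data

Let $T(n,K)=(n\log K)^{2/3}+\sqrt n\log K$. For fixed $\alpha\le 1/2$ and $\rho>1$, polynomially many labels and $\tau=1$, Theorem 3.1 achieves (2) with $t=O(T(n,K)\log n)$. No method can do substantially better.

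**Theorem 4.1 (Lower bound).** *Fix $\alpha\in(0,1/2]$ and $\rho>1$. For all sufficiently large $n$ and all $2\le K\le e^n$, there are a classification problem with at most $2n^4$ labels and $K$ full conformal predictors with the following property. If*
$$t\le T(n,K)/\log^4n,$$
*then no method satisfies (2) with $\tau=1$ for every exchangeable distribution.*

The method may be randomized, may know the predictors completely and may use unlimited computation.

### 4.2 Independent data

The distributions behind Theorem 4.1 are not i.i.d. The next result requires coverage and size guarantees only under i.i.d. sampling.

**Theorem 4.2.** *Fix $\alpha\in(0,1/2]$. For all sufficiently large $n$, each statement below holds for some classification problem with $M\in[n^4,2n^4]$ labels and some $K$ full conformal predictors.*

*(a) Let $t=0$, and fix $K\ge2$ with $K\alpha\le1$. There is a family $\mathcal P$ of i.i.d. distributions on which $\min_\lambda b_\lambda\le n^2$. Any method with $\mathbb E|\widehat C|\le\gamma M$ throughout $\mathcal P$ has coverage at most $1-K\alpha+\gamma+o(1)$ under some i.i.d. distribution.*

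*(b) Let $K\le e^n$ and $n+t\le\sqrt n\log K/\log^2n$. For any method with coverage at least $1-\alpha$ under all i.i.d. distributions, there is one under which $\min_\lambda b_\lambda\le2$ and $\mathbb E|\widehat C|\ge n^3$.*

By part (a), a valid choice between two predictors with no extra data can require a constant fraction of the label space, although the better predictor uses a vanishing fraction. By part (b), no constant multiple of $n$ points suffices once $\log K\gg\sqrt n\log^2n$.

## 5 Discussion and related work

### 5.1 Related literature

The closest work is that of Liang et al. (2024) and Yang and Kuchibhotla (2025). Later methods combine pretrained scores by allocating the miscoverage level (Xu et al., 2025) or select among pretrained models locally (Wang and Wang, 2026). Hegazy et al. (2025) allow general candidate sets at a cost in coverage, and give a recalibration for the split conformal case. Gao et al. (2025) prove volume guarantees within structured families, relative to a slightly higher coverage level. We know of no earlier guarantee of the form (2) for arbitrary valid candidates with $t=o(n)$.

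Several ingredients have precedents.

- **Symmetric selection.** Our coverage proof compares the weights with weights that treat the test point symmetrically, following Liang et al. (2024).
- **Voting.** Gasparin and Ramdas (2024) merge sets by a vote with a uniform random threshold, using weights chosen before the sets are seen.
- **Bagging and inflation.** Soloff et al. (2024a, b) show that bagging stabilizes arbitrary algorithms with bounded outputs, and that enlarging an argmax to a set stabilizes a selection.
- **Aggregation.** Telescoping a potential over a random sample size is the device behind progressive mixtures (Yang, 2000). The passage from $t^{-1/2}$ to $t^{-1}$ by hedging resembles the fast rates under abstention of Bousquet and Zhivotovskiy (2021).
- **Interpolation.** The lower bounds use the threshold property of random polynomials, as in Shamir (1979).

Luo and Barber (2024) show that black-box comparison of algorithms is essentially impossible without many more than $n$ points. This is consistent with Theorem 3.1, which matches the best candidate without identifying it.

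### 5.2 Conclusions and future directions

Under exchangeability and with polynomially many labels, the cost of selection is now determined up to logarithmic factors. If the size guarantee is required only for i.i.d. data, our results leave a gap for small $K$. For $K=2$, the optimal $t$ is positive and at most of order $(n\log n)^{2/3}$. Our constants are large, and we make no claim about practical sample sizes. Deterministic methods and label spaces of infinite measure also remain open.

## A Proofs for the results in Section 3

### A.1 The coverage surplus

The first lemma says that a bagged valid predictor either overcovers or has inclusion probabilities away from $0$ and $1$. In the second case, inflation adds coverage.

**Lemma A.1.** *Let $f$ satisfy (1), with $\alpha\le1/2$. Fix $N'=N+r$ points, put $k=\min(r,N)$, and assume $\alpha k\ge400$. Let $p_i$ be the average of $f(D;z_i)$ over the $n$-subsets $D$ of the other points, and define*
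$$\sigma=\frac1{N'}\sum_ip_i-(1-\alpha),\qquad \nu=\frac1{N'}\sum_i\min(p_i,1-p_i).$$
*Then $\sigma\ge0$ and $\sigma+\nu\ge\sqrt{\alpha k}/(20N)$.*

*Proof.* Let $B$ be a uniformly random $N$-subset of the indices, and write $f_i=f(z_{B\setminus\{i\}};z_i)$ for $i\in B$. For every fixed index set $A$,
$$\frac1N\,\mathbb E\sum_{i\in A\cap B}f_i=\frac1{N'}\sum_{i\in A}p_i. \tag{4}$$
Taking $A$ to contain all indices and applying (1) gives $\sigma\ge0$.

Now let $A$ consist of the $\lceil\alpha N'\rceil$ indices with the smallest $p_i$, and put $H=|A\cap B|$. Then $\mathbb EH\ge\alpha N$. By (1) and nonnegativity,
$$\sum_{i\in A\cap B}f_i\ge(H-\alpha N)_+\ge(H-\mathbb EH)_+ .$$
The variable $H$ is hypergeometric. With $\beta=|A|/N'\in[\alpha,2/3]$, its variance is
$$v=\beta(1-\beta)\frac{Nr}{N'-1}\ge\frac{\alpha k}6\ge64.$$
A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Hence $\mathbb E(H-\mathbb EH)^4\le3v^2+v\le4v^2$, and Hölder's inequality gives $\mathbb E|H-\mathbb EH|\ge v^{3/2}/(4v^2)^{1/2}=\sqrt v/2$. By (4),
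$$\frac1{N'}\sum_{i\in A}p_i\ge\frac{\sqrt v}{4N}. \tag{5}$$

If $p_i\le1/2$ throughout $A$, the left side of (5) is at most $\nu$. Otherwise $p_i>1/2$ for all $i\notin A$, and
$$\sum_{i\in A}p_i=N'\sigma+(|A|-\alpha N')+\sum_{i\notin A}(1-p_i)\le N'(\sigma+\nu)+1.$$
In both cases $\sigma+\nu\ge(\sqrt v/4-1)/N\ge\sqrt v/(8N)$. The claim follows since $8\sqrt6<20$. ∎

### A.2 Stability of the weights

Let $\bar w=w(S\cup\{*\},V)$. These weights depend on $Y_*$ and are used only in the analysis. They are symmetric in the points indexed by $S\cup\{*\}$.

**Lemma A.2.** *For exchangeable data,*
$$\mathbb E\sum_\lambda\big(\bar w_\lambda-(1+\varepsilon)\hat w_\lambda\big)_+\le\frac{12\,G\log K}{\varepsilon^2h}.$$

*Proof.* **Step 1: a potential.** For $\ell\in[\tau,\tau+M]^K$, let $w(\ell)$ be the probability vector proportional to $\ell_\lambda^{-\eta}$, and let $\Phi(\ell)=\log\sum_\lambda\ell_\lambda^{-\eta}$. The range of $\Phi$ is an interval of length $\eta G$. Directly from the definitions,
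$$\mathrm{KL}\big(w(\ell')\,\|\,w(\ell)\big)=\Phi(\ell)-\Phi(\ell')+\eta\sum_\lambda w_\lambda(\ell')\log\frac{\ell_\lambda}{\ell'_\lambda}.$$
If $\mathbb E[\ell\mid\ell']=\ell'$, then the last term has nonpositive expectation by Jensen's inequality, so
$$\mathbb E\,\mathrm{KL}\big(w(\ell')\,\|\,w(\ell)\big)\le\mathbb E\Phi(\ell)-\mathbb E\Phi(\ell'). \tag{6}$$

**Step 2: telescoping.** By exchangeability, $\mathbb E\Phi(\ell(S,V))$ depends on disjoint sets $S,V$ only through their sizes $n+r$ and $u$. Call it $\phi(r,u)$. Condition on $r,u$, and let $w^\circ=w(S,V)$.

The vector $\ell(S\cup\{*\},V)$ is the average of the vectors obtained by deleting one index from its first argument. By exchangeability, it is therefore the conditional expectation of $\ell(S,V)$ given the unordered points in $S\cup\{*\}$ and the points in $V$. The same reasoning applies to the second argument of $\ell(S,V\cup\{*\})$. Thus (6) gives
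$$\mathbb E\,\mathrm{KL}(\bar w\|w^\circ)\le\phi(r,u)-\phi(r+1,u),\qquad \mathbb E\,\mathrm{KL}(\hat w\|w^\circ)\le\phi(r,u)-\phi(r,u+1).$$
The first bound telescopes in $r$ and the second in $u$. After averaging over $r$ and $u$, each is at most $\eta G/h$.

**Step 3: using the inflation.** For $a,b\ge0$ and $\kappa>1$,
$$(a-\kappa b)_+\le\frac\kappa{\kappa-1}(\sqrt a-\sqrt b)^2,$$
because $\kappa(\sqrt a-\sqrt b)^2-(\kappa-1)(a-\kappa b)=(\sqrt a-\kappa\sqrt b)^2$. Take $\kappa=1+\varepsilon$. Probability vectors satisfy $\|\sqrt w-\sqrt{w'}\|_2^2\le\mathrm{KL}(w\|w')$, so the triangle inequality yields
$$\sum_\lambda(\bar w_\lambda-\kappa\hat w_\lambda)_+\le\frac2\varepsilon\big\|\sqrt{\bar w}-\sqrt{\hat w}\big\|_2^2\le\frac4\varepsilon\big\{\mathrm{KL}(\bar w\|w^\circ)+\mathrm{KL}(\hat w\|w^\circ)\big\}.$$
The expectation is at most $8\eta G/(\varepsilon h)$. Finally, $\eta\le\log K/(\varepsilon\log2)$ and $8/\log2<12$. ∎

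### A.3 Proof of Theorem 3.1

**Coverage.** Put $g_\lambda=\min\{1,(1+\varepsilon)p_\lambda(S;Z_*)\}$. Given everything except $U$, the coverage probability is at least
$$\min\Big\{1,\sum_\lambda(1+\varepsilon)\hat w_\lambda g_\lambda\Big\}\ge\sum_\lambda\min\{\bar w_\lambda,(1+\varepsilon)\hat w_\lambda\}\,g_\lambda\ge\sum_\lambda\bar w_\lambda g_\lambda-\sum_\lambda\big(\bar w_\lambda-(1+\varepsilon)\hat w_\lambda\big)_+ . \tag{7}$$

Condition on $r$, $u$,ueless ordering of the points in $S\cup\{*\}$ (that is, on their unordered collection), and the points in $V$. This fixes $\bar w$ and makes $Z_*$ uniform among $N+r$ points. Since $\min\{1,(1+\varepsilon)p\}\ge p+\varepsilon\min(p,1-p)$, the conditional mean of $g_\lambda$ is at least $1-\alpha+\sigma+\varepsilon\nu$, in the notation of Lemma A.1.

The lemma applies: $\sqrt\alpha\,\Gamma\ge240(\log2)^2>100$, so $\alpha h\ge(\alpha N\cdot\sqrt\alpha\,\Gamma)^{2/3}\ge400$. Using $\sigma+\varepsilon\nu\ge\varepsilon(\sigma+\nu)$, together with (7) and Lemma A.2,
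$$\mathbb P\{Y_*\in\widehat C\}\ge1-\alpha+\frac{\varepsilon\sqrt{\alpha\min(h,N)}}{20N}-\frac{12\,G\log K}{\varepsilon^2h}. \tag{8}$$
The definition of $h$ ensures $h\sqrt{\min(h,N)}\ge N\Gamma$. This makes the right side at least $1-\alpha$.

**Size.** Condition on $r,u$ and write $\hat\ell=\ell(S,V\cup\{*\})$. The weights $\hat w$ are symmetric in the points indexed by $V\cup\{*\}$. Integrating over $U$ and using exchangeability,
$$\mathbb E|\widehat C|\le(1+\varepsilon)^2\,\mathbb E\sum_\lambda\hat w_\lambda\int p_\lambda(S;(X_*,y))\,d\mu(y)=(1+\varepsilon)^2\,\mathbb E\sum_\lambda\hat w_\lambda(\hat\ell_\lambda-\tau).$$
Since $\eta\ge1$,
$$\sum_\lambda\hat w_\lambda\hat\ell_\lambda\le\Big(\sum_\lambda\hat w_\lambda\hat\ell_\lambda^{\,\eta}\Big)^{1/\eta}=\Big(\frac K{\sum_\lambda\hat\ell_\lambda^{-\eta}}\Big)^{1/\eta}\le(1+\varepsilon)\min_\lambda\hat\ell_\lambda .$$
Finally, $\mathbb E\hat\ell_\lambda=b_\lambda+\tau$ for each $\lambda$. ∎

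### A.4 Proof of Proposition 3.2

Given the data and $r,u$, the estimate of $\hat\ell_\lambda$ is an average of $R$ independent variables in $[0,M+\tau]$, with mean $\hat\ell_\lambda\ge\tau$. By the multiplicative Chernoff bound, all $K$ estimates have relative error at most $\zeta$, except with probability $\tau/(Mh)\le1/h$. When they do, each sampled weight is within a factor $e^{4\eta\zeta}=1+\varepsilon$ of $\hat w_\lambda$.

The additional inflation absorbs this factor. Hence (7) holds up to a loss of $1/h$, with $p_\lambda$ replaced by the mean $\tilde p_\lambda$ of two indicators. Moreover,
$$\mathbb E\min\{1,(1+\varepsilon)\tilde p_\lambda\}=p_\lambda+\varepsilon p_\lambda(1-p_\lambda)\ge p_\lambda+\tfrac\varepsilon2\min(p_\lambda,1-p_\lambda).$$
So the surplus in (8) is at worst halved, and the loss is at worst doubled. Replacing $\Gamma$ by $4\Gamma$ restores coverage. The size bound gains two factors of $1+\varepsilon$, and the exceptional event contributes at most $\tau$. ∎

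### A.5 Proof of Corollary 3.3

Fix $\lambda$. By the quantile transform, there is a function $\psi:(0,1)\to[0,M]$ such that $b_\lambda=\mathbb E\psi(B_N)$ and $b_\lambda^+=\mathbb E\psi(B_{N+t})$, where $B_m\sim\mathrm{Beta}(\alpha m,(1-\alpha)m)$.

Let $I(x)=\mathrm{KL}(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(x))$. The density of $B_m$ is $e^{-mI(x)}/\{c_mx(1-x)\}$, and $c_m$ decreases in $m$. On $\{I\le\kappa\}$, the density of $B_N$ is therefore at most $e^{t\kappa}$ times that of $B_{N+t}$.

The variable $B_N$ is the $\alpha N$th smallest of $n$ uniforms, so
$$\mathbb P\{B_N\le x\}\le\mathbb P\{\mathrm{Bin}(N,x)\ge\alpha N\},\qquad \mathbb P\{B_N\ge x\}\le\mathbb P\{\mathrm{Bin}(N,x)\le\alpha N\}.$$
Chernoff's bound gives $\mathbb P\{I(B_N)>\kappa\}\le2e^{-N\kappa}$. With $\kappa=N^{-1}\log(2M/\tau)$, we obtain $b_\lambda\le(2M/\tau)^{t/N}b_\lambda^++\tau$. Now apply Theorem 3.1. ∎

## B Proofs for the results in Section 4

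Throughout, $n$ is sufficiently large. A probability is *negligible* if it is smaller than every fixed power of $1/n$. We use two bounds for a binomial or hypergeometric count $H$ based on $k$ draws (Hoeffding, 1963):
$$\mathbb P\{\pm(H-\mathbb EH)\ge x\}\le e^{-2x^2/k},\qquad \mathbb P\{H\ge x\}\le2^{-x}\ \text{ for }x\ge6\,\mathbb EH. \tag{9}$$
For a hypergeometric count, the first bound can also be applied to the complementary sample.

### B.1 Two families of valid predictors

Let $q$ be prime, $\mathcal Y\supseteq\mathbb F_q$ and $\mathcal X=\mathbb F_q\cup\{\circ,\bullet\}$. Call $(\circ,0)$ a *plain* point, a point of $\mathbb F_q^2$ a *code* point, and any other point a *stray*. Both families below are deterministic and symmetric. By Section 2.1, it suffices to check that leave-one-out prediction misses at most $\alpha N$ of any $N$ points.

**Family A.** The parameters are an integer $j\ge2$, a number $s\ge0$ and sets $I_\lambda\subseteq\mathbb F_q$. Call $x_1,\dots,x_j\in\mathbb F_q$ *$\lambda$-regular* if they are distinct and
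$$\#\{i:c'-cx_i\in I_\lambda\}\le s\quad\text{for all }c\ne0\text{ and }c'\text{ in }\mathbb F_q.$$
At the test feature $x$, predictor $\lambda$ uses the first applicable rule.

1. If the training data contain more than $\alpha N-s-1$ strays, output $\mathcal Y$.
2. If $x\notin\mathbb F_q$, output $\{0\}$.
3. Suppose that there are exactly $j-1$ training code points, and that their features together with $x$ are $\lambda$-regular. Let $\hat\theta$ be their interpolating polynomial of degree at most $j-2$. If its coefficient of degree $j-2$ lies in $I_\lambda$, output $\{\hat\theta(x)\}$.
4. Otherwise, output $\mathbb F_q$.

*Validity.* Fix $N$ points. If any is missed, then there are at most $\alpha N-s$ strays. Plain points are never missed. A code point can be missed only under rule 3, which requires exactly $j$ code points with $\lambda$-regular features $x_1,\dots,x_j$.

Let $Q$ interpolate all $j$ of them, with coefficients $c$ and $c_1$ in degrees $j-1$ and $j-2$. The interpolant omitting point $i$ is $Q(x)-c\prod_{k\ne i}(x-x_k)$. If $c=0$, no code point is missed. Otherwise its coefficient of degree $j-2$ is
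$$\Big(c_1+c\sum_kx_k\Big)-cx_i,$$
which lies in $I_\lambda$ for at most $s$ indices $i$. There are thus at most $\alpha N$ misses.

**Family B.** Here $\mathcal Y=\mathbb F_q$, and the parameters are integers $d\ge0$ and $g\ge1$. Divide the polynomials of degree less than $d+g$ into $q^g$ classes $\lambda$, according to their coefficients in degrees $d,\dots,d+g-1$. Predictor $\lambda$ *accepts* the training data if

- there are at most $\alpha N-2$ strays, and
- the code points have at least $d+1$ distinct features and all lie on a polynomial $\hat\theta$ in class $\lambda$.

This polynomial is unique. On acceptance, the predictor outputs $\{\hat\theta(x)\}$ for $x\in\mathbb F_q$ and $\{0\}$ for other $x$. Otherwise it outputs $\mathcal Y$.

*Validity.* If any of $N$ points is missed, there are at most $\alpha N-1$ strays. Suppose that the predictor accepts after omitting either of two code points. The two fitted polynomials agree at $d$ distinct features, and their difference has degree less than $d$. They are therefore equal, and neither point is missed. So at most one code point is missed.

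### B.2 Proof of Theorem 4.1

A method can ignore data, and a list of predictors can be lengthened by repetition. It therefore suffices to prove impossibility for any larger value of $t$ and any list of at most $K$ predictors. Write $N'=n+t+1$.

**Case 1: $\log K\le5\log^3n$.** We may take two predictors and $t=\lfloor n^{2/3}/\log n\rfloor$. Choose a prime $q\in[n^2,2n^2]$ and $M=n^4$. Use Family A with
$$j=\lceil\sqrt t\log n\rceil,\qquad s=0.6j,$$
and a partition $I_1,I_2$ of $\mathbb F_q$ into nearly equal parts. Note that $tj/n\to0$. By (9) and a union bound, $j$ independent uniform features are regular for both predictors with probability tending to one. Fix such features $x_1,\dots,x_j$.

*The distributions.* Arrange in uniformly random order $j$ code points with these features, $J=\lceil\alpha N'-0.8j\rceil$ strays and $N'-J-j$ plain points. The strays have feature $\bullet$ and independent uniform labels in $\mathcal Y$. The code labels are chosen in one of three ways.

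- Under $P_0$, they are independent and uniform in $\mathbb F_q$.
- Under $P_\lambda$, for $\lambda=1,2$, they equal $\theta(x_i)$. Here $\theta$ is uniform among polynomials of degree at most $j-2$ whose coefficient of degree $j-2$ lies in $I_\lambda$.

*The candidates.* The number of strays among the first $n$ points has mean at most $\alpha N-0.75j$. Applying (9) to the other $t+1$ points shows that rule 1 has probability at most $\exp\{-0.02j^2/(t+1)\}$, which is negligible. Under $P_\lambda$, predictor $\lambda$ reaches rule 4 only if the test point is a code point and another code point is among the $t$ unused points. Hence
$$\min_\lambda b_\lambda\le q+1\ \text{ under }P_0,\qquad b_\lambda\le2+q\,\frac j{N'}\,\frac{tj}n\ \text{ under }P_\lambda. \tag{10}$$

*The contradiction.* Suppose that $\widehat C$ satisfies (2) with $\tau=1$. Under $P_0$, given the observations, the label of a stray test point is uniform on $\mathcal Y$ and that of a code test point is uniform on $\mathbb F_q$. Therefore
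$$P_0\{Y_*\notin\widehat C\}\ge\frac{J+j}{N'}-\frac{\mathbb E_0|\widehat C|}M-\frac{\mathbb E_0\big[|\widehat C|\,\mathbf 1\{X_*\in\mathbb F_q\}\big]}q .$$

On the event $X_*\in\mathbb F_q$, only $j-1$ code labels are observed. They are independent and uniform both under $P_0$ and under the mixture $\sum_\lambda(|I_\lambda|/q)P_\lambda$. The last expectation is thus at most $\max_{\lambda=1,2}\mathbb E_\lambda|\widehat C|$. By (2) and (10),
$$P_0\{Y_*\notin\widehat C\}\ge\alpha+\frac j{N'}\Big(0.2-\rho\frac{tj}n\Big)-\rho\Big(\frac{q+2}M+\frac3q\Big).$$
The last term is $O(n^{-2})$ and $tj/n\to0$. The right side therefore exceeds $\alpha$, contradicting coverage.

**Case 2: $\log K>5\log^3n$.** Take $t=\lfloor T(n,K)/\log^4n\rfloor$ and a prime $q\in[n^4,2n^4]$. Set
$$g=\Big\lfloor\frac{\log K}{\log q}\Big\rfloor\ge\frac{\log K}{5\log n}\ge\log^2n,\qquad a=\frac{\sqrt{\min(t,n)}\,\log n}n .$$
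Considering whichever term of $T(n,K)$ is larger gives $t\sqrt{\min(t,n)}\le2n\log K/\log^4n$. Hence $20at\le g$. Put $j=\lceil2aN'\rceil$ and $J=\lceil(\alpha-a)N'\rceil$, and use Family B with $d=\max(j-g,0)$.

For a polynomial $\theta$ of degree less than $d+g$, define $P_\theta$ as follows. Arrange in uniformly random order $j$ points on the graph of $\theta$ at fixed distinct features, $J$ strays with feature $\bullet$ and independent uniform labels, and $N'-J-j$ plain points.

*The candidates.* The predictor whose class contains $\theta$ rejects with negligible probability, for the following reasons.

- Having too many strays requires a deviation of at least $an-3$ from the mean. Apply (9) with $k=\min(n,t+1)$.
- If $d>0$, having too few code points requires at least $g$ of them among the other $t+1$ points. The mean of that count is at most $2a(t+1)+1\le g/6$, so the probability is at most $2^{-g}$.
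- If $d=0$, the probability of no training code point is at most $e^{-2an}$.

Thus $\min_\lambda b_\lambda\le2$ under every $P_\theta$.

*The contradiction.* Draw $\theta$ uniformly. Since $d+g\ge j$, all code and stray labels are then independent and uniform. Any valid method therefore satisfies
$$1-\alpha\le1-\frac{J+j}{N'}+\frac{\mathbb E|\widehat C|}q\le1-\alpha-a+\frac{\mathbb E|\widehat C|}q .$$
For some $\theta$, its expected size is at least $aq\ge n^3>3\rho$. This contradicts (2). ∎

### B.3 Proof of Theorem 4.2

In both parts, $\mathcal Y=\mathbb F_q$ for a prime $q\in[n^4,2n^4]$.

**Part (a).** Use Family A with $j=N$, $s=\alpha N-1$ and disjoint sets $I_\lambda$ of size $\lfloor(\alpha-n^{-1/3})q\rfloor$. For $\deg\theta<n$, let $P_\theta$ draw i.i.d. points $(X,\theta(X))$ with $X$ uniform on $\mathbb F_q$. Let $\mathcal P$ consist of those $P_\theta$ whose coefficient of degree $n-1$ lies in some $I_\lambda$.

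The corresponding predictor outputs a singleton whenever the $N$ features are $\lambda$-regular. By (9) and a union bound,
$$b_\lambda\le1+q\Big(\frac{N^2}{2q}+q^2e^{-n^{1/3}}\Big)\le n^2 .$$

Let $P_0$ draw i.i.d. uniform points of $\mathbb F_q^2$. Coverage under $P_0$ equals $\mathbb E_0|\widehat C|/q$. When the training features are distinct, the observations have the same law under $P_0$ as under $P_\theta$ with $\theta$ uniform among all polynomials of degree less than $n$. A fraction $K\alpha-o(1)$ of these polynomials give members of $\mathcal P$. Hence
$$\frac{\mathbb E_0|\widehat C|}q\le\gamma+\big(1-K\alpha+o(1)\big)+\frac{n^2}q=1-K\alpha+\gamma+o(1).$$

**Part (b).** Use Family B with $d=0$ and $g=\lfloor\log K/\log q\rfloor$. The assumption on $n+t$ implies $g\ge\log K/(5\log n)\ge\sqrt n$. Put $a=2\sqrt{(\log n)/n}$. For $\deg\theta<g$, let $P_\theta$ draw i.i.d. points as follows.

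- With probability $1-\alpha-a$, the point is plain.
- With probability $\alpha-a$, it has feature $\bullet$ and a uniform label.
- With probability $2a$, it is uniform on the graph of $\theta$.

The predictor for $\theta$ rejects with probability at most $e^{-2(an-2)^2/n}+e^{-2an}=n^{-8+o(1)}$. So $\min_\lambda b_\lambda\le2$.

Now draw $\theta$ uniformly. The number of observed code points has mean $2a(n+t)\le g/6$, so it is less than $g$ except with probability $2^{-g}$. The test feature repeats an observed code feature with probability at most $(n+t)/q$. Outside these two events, which depend only on the features, the label of any test point that is not plain is conditionally uniform. Coverage therefore implies
$$1-\alpha\le1-\alpha-a+\frac{\mathbb E|\widehat C|}q+2^{-g}+\frac{n+t}q .$$
Since $n+t\le n^{3/2}$, the last two terms are $o(a)$. Hence $\mathbb E|\widehat C|\ge aq/2\ge n^3$ under some $P_\theta$. ∎
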